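\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Short Proof of the Power of the sLED Test\\
for High Dimensional Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Changes in gene co-expression can be detected by comparing the covariance
matrices of cases and controls. Zhu, Lei, Devlin and Roeder designed the sLED
permutation test for this task, and their main theorem says that it is
consistent against signals of order $R\sqrt{\log p/n}$. We give a short proof
from first principles. Once the permutation is held fixed, the permuted
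differential matrix is a multiple of the signal plus a sum of independent
centered matrices. An exact second moment controls the multiple, and one
Chernoff bound controls the sum, for the observed and the permuted data alike.
The proof needs no dimensionality assumption, and it bounds the type~II error
at level $\alpha$ by $(4/n+4/p)/\alpha$ for every number of permutations. It
also covers the $L_0$ constrained version of the test.

\medskip\noindent
\emph{Keywords:} Permutation test, power, covariance matrix, sparse eigenvalue.
\end{abstract}

\section{Introduction}

A disease may alter how a small group of genes vary together while leaving their
mean expression almost unchanged. Finding such an effect is a two-sample problem
for covariance matrices whose dimension $p$ can far exceed the sample size $n$.
Tests built on the Frobenius norm \citep{li} suit differences that are spread
over the whole matrix, and tests built on the largest entry \citep{cai} suit a
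few large differences. For the intermediate case, \citet{zhu} introduced the
sparse-Leading-Eigenvalue-Driven (sLED) test and applied it to schizophrenia
data. Their Theorem~1 guarantees its asymptotic power.

The original proof conditions on the data and then applies a Bernstein
inequality for sampling without replacement \citep{bardenet}. The resulting
bound is random, so four further estimates are needed: for the largest data
entry, for the pooled mean, and for the empirical second and fourth moments. The
observed statistic is treated by a separate concentration inequality.

General methods for the power of permutation tests have appeared since.
\citet{kim} bound the random critical value through moments and combinatorial
concentration inequalities. \citet{cheap} refine the moment method and allow a
small number of permutations. \citet{maillard} obtain power bounds in terms of
integral probability metrics from concentration inequalities for the bootstrap
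empirical process. The work closest to ours is that of \citet{dobriban}, who
reduces consistency to a single random transformation and uses subadditivity of
the statistic to separate the transformed signal from the transformed noise. We
use both ideas. His Theorem~2.1 assumes that the law of the noise is invariant,
which fails here because the centered outer products have different laws in the
two groups.

In this paper, we condition on the permutation instead of the data. The
observations then remain independent, and permuting them only rearranges the
weights in a weighted sum. A Chernoff bound does not depend on the order of the
weights, so the estimate that is needed anyway for the observed noise also
covers the permuted noise. The inequality for sampling without replacement and
all four auxiliary estimates are replaced by one second moment. The condition
$(\log p)^3=O(n)$ disappears with them.

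Section~\ref{sec:methods} describes the test and states the results, and
Section~\ref{sec:discussion} compares the two arguments. The Supplement contains
the proofs. The main theorem is proved in Section~\ref{sec:l1}.

\section{Methods}\label{sec:methods}

\subsection{Background}

We observe two independent samples in $\mathbb{R}^p$, where $p\ge2$. The vectors
$X_1,\dots,X_n$ are i.i.d.\ with mean zero and covariance $\Sigma_1$, and
$Y_1,\dots,Y_m$ are i.i.d.\ with mean zero and covariance $\Sigma_2$. The null
hypothesis is that the differential matrix $D=\Sigma_2-\Sigma_1$ vanishes. All
probabilities below are computed under the alternative.

\paragraph{Notation}
The pooled sample is $Z=(Z_1,\dots,Z_N)=(X_1,\dots,X_n,Y_1,\dots,Y_m)$, where
$N=n+m$. We put $h=nm/N$, so that $1/h=1/n+1/m$. The matrix norms $\|A\|_1$ and
$\|A\|_\infty$ are entrywise, $\|A\|_{\rm op}$ is the operator norm, and
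$\|v\|_0$ counts the non-zero coordinates of a vector. Result numbers in
\citet{zhu} refer to the arXiv version.

\subsection{The sLED test}

Let $w_k=-1/n$ for $k\le n$ and $w_k=1/m$ for $n<k\le N$. These weights satisfy
\begin{equation}\label{eq:weights}
\sum_k w_k=0,\qquad \sum_k w_k^2=\frac1h,\qquad \max_k|w_k|\le\frac1h .
\end{equation}
If a permutation $\sigma$ moves observation $k$ to position $\sigma(k)$, the
difference of the two sample covariance matrices becomes
\begin{equation}\label{eq:Dsigma}
\hat D_\sigma=\sum_{k=1}^N w_{\sigma(k)}Z_kZ_k^T .
\end{equation}
The observed matrix is $\hat D=\hat D_{\rm id}$. The permuted matrix is
$\hat D^*=\hat D_\pi$, where $\pi$ is a uniform permutation independent of $Z$.

Given a compact set $\cH$ of symmetric matrices, specified below, write
$\lambda(A)=\max_{H\in\cH}\tr(AH)$. The sLED statistic is $T_R(\hat D)$, where
\begin{equation}\label{eq:T}
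T_R(A)=\max\{|\lambda(A)|,\,|\lambda(-A)|\}=\max_{H\in\cH}|\tr(AH)| .
\end{equation}
The second equality holds because $\lambda(A)$ and $-\lambda(-A)$ are the
largest and smallest values of $\tr(AH)$. In particular, $T_R$ is a seminorm.
The test draws $B$ independent copies $\pi_1,\dots,\pi_B$ of $\pi$ and sets
\[
\hat p=\frac1B\sum_{b=1}^B I\{T_R(\hat D_{\pi_b})>T_R(\hat D)\},
\qquad \Psi_\alpha=I\{\hat p<\alpha\},
\]
where $\Psi_\alpha=1$ means rejection.

\subsection{Sparse principal components and their relaxations}

Fix a sparsity parameter $R\ge1$. Three choices of $\cH$ are used:
\begin{align*}
\cH_{\rm sp}&=\{vv^T:\ \|v\|_2=1,\ \|v\|_0\le R\},\\
\cH_{\rm fps}&=\{H:\ 0\preceq H\preceq I,\ \tr H=1,\ \|H\|_1\le R\},\\
\cH_{\rm pmd}&=\{vv^T:\ \|v\|_2\le1,\ \|v\|_1\le\sqrt R\}.
\end{align*}
For the first, $\lambda(A)$ is the $R$-sparse leading eigenvalue
$\lambda_1^R(A)$. The other two are its $L_1$ constrained relaxations, Fantope
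projection and selection \citep{vu} and the constrained penalized matrix
decomposition \citep{witten}. Since
$\|vv^T\|_1=\|v\|_1^2\le\|v\|_0\|v\|_2^2$, each choice satisfies
$\cH_{\rm sp}\subseteq\cH\subseteq\{H:\|H\|_1\le R\}$. Hence
\begin{equation}\label{eq:sandwich}
\max\{\lambda_1^R(A),\lambda_1^R(-A)\}\le T_R(A)\le R\|A\|_\infty .
\end{equation}

\subsection{Consistency}

The hypotheses of \citet{zhu}, with their labels, are the following.
\begin{itemize}
\item[(A1)] (Sample sizes) $\underline c\,n\le m\le\bar c\,n$, where
$0<\underline c\le1\le\bar c<\infty$.
\item[(A2)] (Tails) $\Exp\exp(t\,u^TZ_k)\le\exp(t^2\nu^2/2)$ for all $k$, all
unit vectors $u$ and all $t>0$.
\item[(A3)] (Dimension) $(\log p)^3=O(n)$.
\item[(A4)] (Signal)
$\max\{\lambda_1^R(D),\lambda_1^R(-D)\}\ge CR\sqrt{\log p/n}$.
\end{itemize}
We use neither (A3) nor the upper bound in (A1). Replacing $u$ by $-u$ extends
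(A2) to all real $t$. Comparing the terms of order $t^2$ as $t\to0$ gives
$0\preceq\Sigma_1,\Sigma_2\preceq\nu^2I$, and therefore
\begin{equation}\label{eq:Dbound}
\|D\|_\infty\le\|D\|_{\rm op}\le\nu^2 .
\end{equation}

\begin{theorem}[Power under $L_1$ constraints]\label{thm:power}
Let $\cH$ be $\cH_{\rm fps}$ or $\cH_{\rm pmd}$. Assume (A1), (A2), and (A4)
with $C=40\nu^2\sqrt{1+1/\underline c}$. Then
\begin{equation}\label{eq:one}
\Prob\big(T_R(\hat D^*)\ge T_R(\hat D)\big)\le\frac4n+\frac4p ,
\end{equation}
and for every $\alpha\in(0,1)$ and every $B\ge1$,
\begin{equation}\label{eq:power}
\Prob(\Psi_\alpha=1)\ge1-\frac1\alpha\Big(\frac4n+\frac4p\Big).
\end{equation}
In particular, for any $\delta>0$ the probability in \eqref{eq:one} is at most
$\delta$ once $n,p\ge8/\delta$, and the power tends to one as $n,p\to\infty$,
uniformly in $B$.
\end{theorem}

The proof splits \eqref{eq:Dsigma} into signal and noise. For each permutation
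$\sigma$, define
\[
\theta_\sigma=\sum_{k>n}w_{\sigma(k)},\qquad
\Delta_\sigma=\sum_{k=1}^N w_{\sigma(k)}\big(Z_kZ_k^T-\Exp Z_kZ_k^T\big).
\]
Theorem~\ref{thm:signal} shows that a random permutation removes most of the
signal. Theorem~\ref{thm:noise} gives a bound on the noise that is the same for
every permutation.

\begin{theorem}[Permuted signal]\label{thm:signal}
For every $\sigma$ we have $\hat D_\sigma=\theta_\sigma D+\Delta_\sigma$.
Moreover, $\theta_{\rm id}=1$ and $\Exp\,\theta_\pi^2=1/(N-1)$.
\end{theorem}

\begin{theorem}[Permuted noise]\label{thm:noise}
Assume (A2). For every fixed $\sigma$, all unit vectors $u,v$ and all
$0<x\le4\nu^2$,
\[
\Prob\big(|u^T\Delta_\sigma v|\ge x\big)\le2\exp\Big(-\frac{hx^2}{32\nu^4}\Big).
\]
\end{theorem}

Both computations are classical. The number $\theta_\pi$ is the correlation
between the true and the permuted group labels, and its variance goes back to
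\citet{pitman}. Theorem~\ref{thm:noise} is an instance of Bernstein's inequality
for independent sub-exponential variables
\citep[Proposition~5.16]{vershynin}, and the auxiliary Gaussian variable in its
proof is a textbook device \citep[Chapter~2]{wainwright}. We prove both
statements in full.

\paragraph{Remark 1}
\citet{zhu} write their conclusion as $\Prob(\Psi_\alpha=1)\to1$ when
$B\to\infty$, for sufficiently large $n$ and $p$. This must be read with the
sample size growing, in line with their description of the result as asymptotic
full power. Inequality \eqref{eq:power} proves it in that sense, however $B$
varies with $n$ and $p$. If $n$ and $p$ are held fixed, the statement is false:
Lemma~\ref{lem:limit} gives a Gaussian counterexample for every value of $C$.

A conditional form does hold for fixed $n$ and $p$. Let
$q(Z)=\Prob(T_R(\hat D^*)>T_R(\hat D)\mid Z)$. By \eqref{eq:one} and Markov's
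inequality, $q(Z)<\alpha$ outside an event of probability at most
$(4/n+4/p)/\alpha$. Whenever $q(Z)<\alpha$, the law of large numbers gives
$\Prob(\Psi_\alpha=1\mid Z)\to1$ as $B\to\infty$.

\medskip
Theorem~4 of \citet{zhu} treats the exact sparse eigenvalue, under a weaker
signal condition:
\begin{itemize}
\item[(A4$'$)] (Signal)
$\max\{\lambda_1^R(D),\lambda_1^R(-D)\}\ge C\sqrt{R\log p/n}$.
\end{itemize}
It also assumes $R=o(p)$ and $R^5(\log p)^3=O(n)$. Our argument needs neither.

\begin{theorem}[Power under the $L_0$ constraint]\label{thm:l0}
Let $\cH=\cH_{\rm sp}$. Assume (A1), (A2), and (A4$'$) with
$C=112\nu^2\sqrt{1+1/\underline c}$. Then \eqref{eq:one} and \eqref{eq:power}
hold.
\end{theorem}

\section{Conclusion and discussion}\label{sec:discussion}

The power of sLED follows from the triangle inequality, one second moment and
one Chernoff bound. The shorter argument also gives more: the signal constant is
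explicit and does not depend on $\delta$, $\alpha$ or $\bar c$, and the error
bound holds in finite samples.

The order of conditioning explains why (A3) can be dropped. When the data are
fixed, Bernstein's inequality involves the largest product $|Z_{ki}Z_{kj}|$,
which is of order $\log(np)$. This factor multiplies a deviation of order
$\sqrt{\log p/n}$, and (A3) serves to keep the product bounded. When the
permutation is fixed, no such maximum enters. We also avoid empirical fourth
moments. These require care, since the proof of Lemma~2(iv) of \citet{zhu} uses
a finite exponential moment of $Z_{ki}^2Z_{kj}^2$, which Gaussian data do not
have.

Theorem~\ref{thm:signal} uses the linearity of \eqref{eq:Dsigma} in the matrices
$Z_kZ_k^T$. Sample correlation matrices and weighted adjacency matrices, to
which sLED is also applied in practice, are not of this form and would need an
additional argument.

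\bigskip
\begin{center}\Large Supplemental Materials\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs under $L_1$ constraints}\label{sec:l1}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $\tau=T_R(D)$. By (A1), $1/h\le(1+1/\underline c)/n$, so (A4) and
\eqref{eq:sandwich} give $h\tau^2\ge1600\,\nu^4R^2\log p$. By
\eqref{eq:sandwich} and \eqref{eq:Dbound}, the number $x=\tau/(4R)$ is at most
$\nu^2/4$. Applying Theorem~\ref{thm:noise} to the $p^2$ entries of
$\Delta_\sigma$, we find for every fixed $\sigma$ that
\begin{equation}\label{eq:noise}
\Prob\Big(T_R(\Delta_\sigma)\ge\frac\tau4\Big)
\le\Prob\big(\|\Delta_\sigma\|_\infty\ge x\big)
\le2p^2\exp\Big(-\frac{h\tau^2}{512\,\nu^4R^2}\Big)\le\frac2p .
\end{equation}
Since $\pi$ is independent of $Z$, the same bound holds for $\Delta_\pi$. By
Theorem~\ref{thm:signal} and Chebyshev's inequality,
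$\Prob(|\theta_\pi|>1/2)\le4/(N-1)\le4/n$.

Thus, outside an event of probability at most $4/n+4/p$, we have
$|\theta_\pi|\le1/2$, $T_R(\Delta_\pi)<\tau/4$ and
$T_R(\Delta_{\rm id})<\tau/4$. Because $T_R$ is a seminorm, these imply
\[
T_R(\hat D^*)\le|\theta_\pi|\,\tau+T_R(\Delta_\pi)
<\frac{3\tau}4<\tau-T_R(\Delta_{\rm id})\le T_R(\hat D).
\]
This proves \eqref{eq:one}. For any $B$ we have
$\Exp\,\hat p=\Prob(T_R(\hat D^*)>T_R(\hat D))$, so Markov's inequality
$\Prob(\hat p\ge\alpha)\le\Exp\,\hat p/\alpha$ gives \eqref{eq:power}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signal}]
The weights sum to zero, so $\sum_{k\le n}w_{\sigma(k)}=-\theta_\sigma$. For
fixed $\sigma$, the mean of \eqref{eq:Dsigma} is therefore
$-\theta_\sigma\Sigma_1+\theta_\sigma\Sigma_2=\theta_\sigma D$, which gives the
decomposition. Clearly $\theta_{\rm id}=1$.

The variables $a_k=w_{\pi(k)}$ are exchangeable, and
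$\Exp\,a_1^2=1/(hN)=1/(nm)$. Taking expectations in $a_1\sum_ka_k=0$ shows that
$\Exp\,a_ka_l=-1/\{nm(N-1)\}$ for $k\ne l$. Hence
\[
\Exp\,\theta_\pi^2=-\sum_{k\le n}\sum_{l>n}\Exp\,a_ka_l=\frac1{N-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
By rescaling, take $\nu=1$. If $g$ is an independent standard normal variable,
then (A2) gives
\[
\Exp\,e^{(u^TZ_k)^2/4}=\Exp\,e^{g\,u^TZ_k/\sqrt2}\le\Exp\,e^{g^2/4}=\sqrt2 ,
\]
and likewise for $v$. Put $W_k=(u^TZ_k)(v^TZ_k)$. Since
$|W_k|\le\{(u^TZ_k)^2+(v^TZ_k)^2\}/2$, convexity yields
$\Exp\,e^{|W_k|/4}\le\sqrt2<3/2$. For $|t|\le1/4$ and $j\ge2$ we have
$|t|^j\le16t^2\,4^{-j}$, so the exponential series gives
\[
\Exp\,e^{tW_k}\le1+t\,\Exp W_k+16t^2\big(\Exp\,e^{|W_k|/4}-1\big)
\le\exp\big(t\,\Exp W_k+8t^2\big).
\]
Now $S=u^T\Delta_\sigma v=\sum_kw_{\sigma(k)}(W_k-\Exp W_k)$ has independent
terms. By \eqref{eq:weights}, $\Exp\,e^{rS}\le e^{8r^2/h}$ whenever
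$|r|\le h/4$. The choice $r=hx/16$ is allowed because $x\le4$, and it gives
\[
\Prob(|S|\ge x)\le2e^{-rx+8r^2/h}=2e^{-hx^2/32}.\qedhere
\]
\end{proof}

\section{Proofs under $L_0$ constraints}

\begin{proof}[Proof of Theorem~\ref{thm:l0}]
Only the union bound in \eqref{eq:noise} changes. With $\tau=T_R(D)$,
assumptions (A1) and (A4$'$) give $h\tau^2\ge112^2\nu^4R\log p$, and
\eqref{eq:Dbound} gives $\tau\le\nu^2$. Apply Theorem~\ref{thm:noise} with
$x=\tau/8$ to each vector in the set $\mathcal U$ of Lemma~\ref{lem:net}. Since
$112^2/2048>6$, every fixed $\sigma$ satisfies
\[
\Prob\Big(T_R(\Delta_\sigma)\ge\frac\tau4\Big)
\le2p^{5R}\exp\Big(-\frac{h\tau^2}{2048\,\nu^4}\Big)\le2p^{-R}\le\frac2p .
\]
The proof of Theorem~\ref{thm:power} after \eqref{eq:noise} now applies
unchanged.
\end{proof}

\section{Lemmas}

Neither lemma is used for Theorem~\ref{thm:power}. The first is the standard net
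argument \citep[Lemmas~5.2 and~5.4]{vershynin}, which \citet{zhu} also use in
the $L_0$ case. The second is the counterexample mentioned in Remark~1.

\begin{lemma}[Sparse net]\label{lem:net}
Let $\cH=\cH_{\rm sp}$. There is a set $\mathcal U$ of at most $p^{5R}$ unit
vectors such that $T_R(A)\le2\max_{u\in\mathcal U}|u^TAu|$ for all symmetric
$A$.
\end{lemma}

\begin{proof}
Let $s=\min\{\lfloor R\rfloor,p\}$. For each set $J$ of $s$ coordinates, choose
a maximal $1/4$-separated subset of the unit sphere of $\mathbb{R}^J$. The open
balls of radius $1/8$ around its points are disjoint and lie in a ball of radius
$9/8$, so it has at most $9^s$ points. The union $\mathcal U$ of these subsets
has at most $(9p)^s\le p^{5R}$ points, because $p\ge2$.

Choose $J$ and a unit vector $v\in\mathbb{R}^J$ with $|v^TAv|=T_R(A)$. By
maximality, some $u\in\mathcal U\cap\mathbb{R}^J$ has $\|u-v\|_2\le1/4$. The
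$J\times J$ block of $A$ has operator norm $T_R(A)$, so
$|v^TAv-u^TAu|=|(v-u)^TA(v+u)|\le T_R(A)/2$.
\end{proof}

\begin{lemma}[The limit in $B$ alone]\label{lem:limit}
Fix $C>0$, $\alpha\in(0,1)$, $R\ge1$, $p\ge2$ and any of the three sets $\cH$.
Let $m=n$, $X_k\sim\mathcal N(0,I/2)$ and $Y_k\sim\mathcal N(0,I)$. For every
sufficiently large $n$, assumptions (A1)--(A4) hold with $\nu=1$, and yet
$\limsup_{B\to\infty}\Prob(\Psi_\alpha=1)<1$.
\end{lemma}

\begin{proof}
The assumptions hold for large $n$ because $\lambda_1^R(D)=1/2$. Consider the
data set $X_k=Y_k=2^{k/2}e_1$, $1\le k\le n$, where $e_1$ is the first
coordinate vector. For these data $T_R(\hat D)=0$, while
\[
T_R(\hat D_\sigma)\ge|(\hat D_\sigma)_{11}|
=\Big|\sum_{k=1}^n\big(w_{\sigma(k)}+w_{\sigma(n+k)}\big)2^k\Big| .
\]
Each coefficient is $0$ or $\pm2/n$, so the last non-zero term exceeds all
earlier terms together in absolute value. The sum therefore vanishes only if
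$\sigma$ puts $X_k$ and $Y_k$ in different groups for every $k$. For uniform
$\sigma$, this has probability $2^n/\binom{2n}{n}$, which is less than
$1-\alpha$ for large $n$.

Hence $T_R(\hat D_\sigma)>T_R(\hat D)$ for more than a fraction $\alpha$ of all
permutations. By continuity, these finitely many strict inequalities persist on
an open neighborhood $U$ of the data set. For $Z\in U$, the law of large numbers
gives $\Prob(\Psi_\alpha=1\mid Z)\to0$ as $B\to\infty$. Since $Z$ has a positive
density, bounded convergence yields
$\limsup_{B\to\infty}\Prob(\Psi_\alpha=1)\le1-\Prob(Z\in U)<1$.
\end{proof}

\end{document}
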